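# A Noiseless Mean-Field Game Recovers the Score: Uniform Regularity and Sharp Rates for the Relaxed Gradient Flow of Relative Entropy

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhang and Katsoulakis formulated Wasserstein gradient flows as the limit $\epsilon\to0$ of deterministic mean-field games (MFGs) with discount rate $1/\epsilon$, assuming smoothness of solutions. We study this game for the Kullback–Leibler divergence to a density $e^{-V}$ on $\mathbb R^d$, where $V$ is smooth, possibly nonconvex, and has bounded derivatives of every order at least two. The initial law is any distribution with finite second moment. On each compact subset of $\mathbb R^d\times(0,T)$, and for small $\epsilon$, we prove that the solution is smooth, with bounds independent of $\epsilon$. Its velocity converges there, with all derivatives, to the probability flow velocity of the corresponding diffusion. The error is $O(\epsilon\log(1/\epsilon))$ for all such data and $O(\epsilon)$ for data of finite relative entropy. Both rates are sharp. For data with bounded density on a closed submanifold, including empirical measures, we compute the leading error exactly. The estimates also justify the Chapman–Enskog expansion of the game to every order.

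**Keywords:** generative modeling, mean-field games, Wasserstein gradient flow, score-based generative models, Hamilton–Jacobi–Bellman equation, weighted energy dissipation

## 1 Introduction

Score-based generative models begin by adding noise to the data (Song et al., 2021). However singular the data are, the noised density is smooth and positive. Its score therefore defines a regular velocity field, the probability flow. Deterministic generative flows have no evident counterpart to this mechanism. Their velocities are gradients of solutions to first-order Hamilton–Jacobi–Bellman (HJB) equations, and such gradients can be discontinuous.

Zhang and Katsoulakis (2023) place both kinds of model in the framework of mean-field games (Lasry and Lions, 2007). They ask what regularity theory can say about the advantage of stochastic dynamics. They also single out the following noiseless game for further study:

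$$
\begin{aligned}
\mathcal V_\epsilon=\inf_{v,\rho}\Big\{&e^{-T/\epsilon}\mathcal F(\rho_T)+\int_0^Te^{-t/\epsilon}\Big(\frac1\epsilon\mathcal F(\rho_t)+\frac12\int|v|^2\,d\rho_t\Big)dt\Big\},\\
&\text{s.t. }\ \partial_t\rho+\nabla\cdot(v\rho)=0,\qquad \rho|_{t=0}=\rho_0 .
\end{aligned}\tag{1}
$$

This game interpolates between a penalized optimal transport problem ($\epsilon\to\infty$) and the Wasserstein gradient flow of $\mathcal F$ ($\epsilon\to0$). Their Section 5 passes to the second limit in the optimality conditions under a smoothness assumption, and proposes a formal Chapman–Enskog expansion.

We take $\mathcal F(\rho)=\mathcal D_{KL}(\rho\|\pi)$. When $\pi$ is the standard Gaussian and $\rho_0$ is the data distribution, the gradient flow is the noising process of a diffusion model. The question is then whether agents who use no noise reproduce its score, and how accurately. The HJB equation has no viscosity, the coupling is local, and the data may have infinite entropy. Smoothness for each fixed $\epsilon$ would not settle the question, because the problem degenerates as $\epsilon\to0$.

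**Our contributions:** Let $\pi=e^{-V}$, with $V$ smooth and its derivatives of each order at least two bounded, and let $\rho_0$ have finite second moment. The following statements hold on compact subsets of $\mathbb R^d\times(0,T)$, for sufficiently small $\epsilon$.

- **Regularity without noise.** The value function and the log-density are bounded in every $C^k$ norm, uniformly in $\epsilon$. The bounds depend on the data only through their second moment (Theorem 3). As a consequence, the Chapman–Enskog expansion holds to all orders (Corollary 10).
- **Convergence to the score.** The density, value function and velocity converge in every $C^k$ norm at rate $\epsilon(1+\mathcal V_\epsilon)$ (Theorem 3). This is at most of order $\epsilon\log(1/\epsilon)$, and is of order $\epsilon$ when $\mathcal D_{KL}(\rho_0\|\pi)<\infty$.
- **The exact error for manifold data.** For data with bounded density on a closed submanifold of positive codimension, we identify the coefficient of $\epsilon\log(1/\epsilon)$ and show that it does not vanish identically (Theorem 12).

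**Related work:** The objective in (1) is a weighted energy-dissipation functional. Mielke and Stefanelli (2011) study such functionals in Hilbert spaces. Rossi et al. (2019) prove that infinite-horizon minimizers with finite initial energy converge to gradient flows in metric spaces, including Wasserstein space. Their result concerns the curves of measures and gives no pointwise control of velocities. Bardi and Cardaliaguet (2021) study the large-discount limit of MFG systems with nonlocal couplings. Reversing the sign of the inertial term leads to the high-friction limit of the isothermal Euler equations, which is a hyperbolic initial value problem (Coulombel and Goudon, 2007).

P.-L. Lions observed that first-order MFGs with local coupling reduce to elliptic equations in space and time. Muñoz (2022), Porretta (2023), and Bocchi and Porretta (2024) use this reduction to construct classical solutions from smooth positive data. In one dimension, Mimikos-Stamatopoulos and Muñoz (2022) and Cardaliaguet et al. (2023) obtain smoothness from data that may vanish. These works do not treat the large-discount limit.

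We use Lions's reduction and continuity method, the doubling of variables of Ishii and Lions (1990), and the variations of Jordan et al. (1998). We also bound value functions by averaging over families of paths, as in Cardaliaguet (2015). To our knowledge, the estimates uniform in $\epsilon$, the convergence of velocities in smooth norms, and the logarithmic correction are new.

### 1.1 A preview of results

Let $\eta$ solve the Fokker–Planck equation, and let $v^0$ be its probability flow velocity:

$$
\partial_t\eta=\Delta\eta+\nabla\cdot(\eta\nabla V),\qquad \eta|_{t=0}=\rho_0,\qquad v^0=-\nabla\log\frac{\eta}{\pi}. \tag{2}
$$

The table compares $v^0$ with the optimal velocity $v^\epsilon$ of the game.

| Initial law | Error in $C^k$ on compact sets | Sharpness |
|---|---|---|
| Finite second moment | $O(\epsilon\log(1/\epsilon))$ | Attained by manifold data |
| Finite second moment and relative entropy | $O(\epsilon)$ | Attained by Gaussians |
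| Bounded density on a closed submanifold | $\frac12\epsilon\log(1/\epsilon)\big(\nabla(\Psi/\eta)+o(1)\big)$ | Exact leading term |

Here $\Psi$ solves the Fokker–Planck equation with initial value $\nabla^2:(\mathbf N\rho_0)$, where $\mathbf N$ is the projection onto the normal space of the submanifold.

The proof has three stages. First, a Gaussian barrier and the control formula bound the value function by $C\log(1/\epsilon)$. Second, this bound makes the inertial terms perturbative, so every derivative is bounded by a power of $\log(1/\epsilon)$. Third, a weak error identity removes these losses and gives the sharp rate.

## 2 Background on the relaxed gradient flow

We work throughout under the following assumption.

**(A)** *The horizon $T>0$ is fixed. The measure $\pi=e^{-V}dx$ is a probability measure on $\mathbb R^d$, $V$ is smooth, and each derivative of $V$ of order at least two is bounded. The probability measure $\rho_0$ satisfies $\int|x|^2d\rho_0\le M_2<\infty$.*

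Gaussians, and finite Gaussian mixtures with a common covariance, are admissible choices of $\pi$.

We take $\epsilon\le\min\{1/3,T/4\}$ and write $\ell=\log(1/\epsilon)$. Constants may depend on $d,T,V,M_2$ and on the compact set and norm under consideration, but never on $\epsilon$. The symbols $\nabla$ and $\nabla^2$ refer to space, whereas $C^k$ norms include time derivatives. The random vector $Z$ is uniform on the unit ball and independent of everything else.

Let $\mathcal L=\Delta-\nabla V\cdot\nabla$, and let $P_t$ be the semigroup of $dY=-\nabla V(Y)\,dt+\sqrt2\,dW$. Its transition density is smooth and positive. Differentiating the SDE in its starting point and applying Gronwall's lemma shows that $P_t$ is bounded on $C_b^k$, uniformly for $t\le T$.

### 2.1 Potential formulation

A pair $(v,\rho)$ is *admissible* if $\rho$ is a narrowly continuous curve of probability measures, $\iint|v|^2d\rho_t\,dt<\infty$, and the constraints in (1) hold. We use two standard facts (Ambrosio et al., 2008, Chapters 8 and 9; Santambrogio, 2015, Chapter 5).

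*Superposition.* Every admissible pair is represented by a random absolutely continuous path with $X_t\sim\rho_t$ and $\dot X_t=v(X_t,t)$. Conversely, a random path of finite energy gives a solution of the continuity equation with $\int|v|^2d\rho_t\le\mathbb E|\dot X_t|^2$.

*Compactness.* Suppose $(v^n,\rho^n)$ solve the continuity equation with bounded kinetic energy, and $\rho_0^n\to\rho_0$ and $\pi_n\to\pi$ narrowly. Along a subsequence, $\rho^n_t\to\rho_t$ narrowly for every $t$ and $v^n\rho^n\to v\rho$ in distributions, with $(v,\rho)$ admissible. Kinetic energies on time intervals, with or without discount, and the divergences $\mathcal D_{KL}(\rho^n_t\|\pi_n)$ are lower semicontinuous along this subsequence.

The weights on $\mathcal F$ in (1) form a probability measure. It is the case $t=0$ of

$$
\nu_t(ds)=\epsilon^{-1}e^{-(s-t)/\epsilon}\mathbf 1_{[t,T]}(s)\,ds+e^{-(T-t)/\epsilon}\delta_T(ds).
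$$

**Lemma 1.** *The game (1) has a unique minimizer $(v^\epsilon,\rho^\epsilon)$, and $\mathcal V_\epsilon\le\mathcal D_{KL}(\rho_0\|\pi)$. If $0\le m\le d$ and $\rho_0(B_r(x))\le C_0r^{d-m}$ for all $x$ and all $r\le1$, then*

$$
\mathcal V_\epsilon\le\frac m2\,\ell+C,
$$

*where $C$ also depends on $C_0$. This always applies with $m=d$ and $C_0=1$.*

*Proof.* The stationary curve gives the first bound. For the second, take $X_t=X_0+r(t)Z$ with $r(t)=\sqrt\epsilon\min\{t/\epsilon,1\}$. Its kinetic cost is at most $1/2$. Its density is at most $Cr(t)^{-m}$, and $V\le C(1+|x|^2)$. Hence its divergence is at most $m\log(1/r(t))+C$. Integrating against $\nu_0$ gives the bound.

Existence follows from compactness. The objective is convex in $(\rho,v\rho)$. Strict convexity of the divergence determines $\rho$, and strict convexity of $|v|^2$ then determines $v$ almost everywhere for $\rho_t\,dt$. ∎

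### 2.2 Optimality conditions

Write $f=\log(\rho/\pi)$. Up to an additive constant in $U$, the optimality conditions of Zhang and Katsoulakis (2023) are $v=-\nabla U$ and

$$
\begin{cases}
-\epsilon\,\partial_tU+U+\dfrac\epsilon2|\nabla U|^2=f,\\[4pt]
\partial_t\rho-\nabla\cdot(\rho\nabla U)=0,\\[2pt]
U(\cdot,T)=f(\cdot,T),\qquad \rho|_{t=0}=\rho_0 .
\end{cases}\tag{3}
$$

For smooth solutions, the continuity equation reads $(\partial_t-\nabla U\cdot\nabla)(f-V)=\Delta U$. Substituting the HJB equation gives

$$
\mathcal Q_\epsilon[U]:=\epsilon\,\mathcal T[U]+\Delta U-\partial_tU+|\nabla U|^2-\nabla V\cdot\nabla U=0, \tag{4}
$$

where

$$
\mathcal T[U]=\partial_t^2U-2\nabla U\cdot\nabla\partial_tU+\nabla^2U(\nabla U,\nabla U).
$$

Thus $\mathcal T[U]$ is the space-time Hessian of $U$ in the direction $(-\nabla U,1)$. The boundary conditions become

$$
U-\epsilon\,\partial_tU+\frac\epsilon2|\nabla U|^2=f_0\quad(t=0),\qquad \partial_tU=\frac12|\nabla U|^2\quad(t=T), \tag{5}
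$$

with $f_0=\log(\rho_0/\pi)$. Conversely, a smooth solution of (4)–(5) yields a solution of (3), with $f$ defined by the HJB equation.

Equation (4) is elliptic, but its ellipticity deteriorates both for large gradients and for small $\epsilon$. At $\epsilon=0$ it is the viscous HJB equation solved by $\log(\eta/\pi)$. The next inequality isolates the effect of its Laplacian.

**Lemma 2.** *Let $U$ be a $C^2$ solution of (4) on an open set where $|\nabla V|\le\Gamma$. Suppose that*

$$
\Theta(x,y,t)=U(x,t)-U(y,t)-\omega(|x-y|)-\psi(x,t)
$$

*has a local maximum at a point with $r=|x-y|>0$, where $\omega$ and $\psi$ are $C^2$ and $\omega'(r)\ge0\ge\omega''(r)$. Let $q=\nabla\psi$, and let $B$ be the operator norm of the space-time Hessian of $\psi$. At that point,*

$$
-4\omega''\le\epsilon\frac{\omega'|q|^2}{r}+B\big(d+\epsilon+\epsilon(\omega'+|q|)^2\big)-\partial_t\psi+(2\omega'+|q|)(|q|+\Gamma). \tag{6}
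$$

*Proof.* Put $e=(x-y)/r$. The first-order conditions are

$$
\nabla U(y,t)=\omega'e,\qquad\nabla U(x,t)=\omega'e+q,\qquad\partial_tU(x,t)-\partial_tU(y,t)=\partial_t\psi .
$$

Differentiate $\Theta$ twice in the direction $(-\omega'e-q,-\omega'e,1)$, along which $x-y$ moves with velocity $-q$. Since $\omega''\le0$,

$$
\mathcal T[U](x,t)-\mathcal T[U](y,t)\le\frac{\omega'|q|^2}{r}+B\big(1+(\omega'+|q|)^2\big).
$$

Next use the directions $(e,-e,0)$ and $(e_i,e_i,0)$, where the $e_i$ form an orthonormal basis of $e^\perp$. They give $\Delta U(x,t)-\Delta U(y,t)\le4\omega''+dB$. Subtracting (4) at the two points yields (6). ∎

## 3 Probability flows as limits of noiseless MFGs

**Theorem 3.** *Assume (A). Let $K\subset\mathbb R^d\times(0,T)$ be compact and let $k\in\mathbb N$. There are $\epsilon_0>0$ and $C$, depending only on $d,T,V,M_2,K,k$, such that the following hold for $\epsilon\le\epsilon_0$.*

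*(i) Near $K$, the minimizer of (1) has a smooth positive density, and $v^\epsilon=-\nabla U^\epsilon$ for a smooth function $U^\epsilon$. The two differential equations in (3) hold pointwise there, and*

$$
\|U^\epsilon\|_{C^k(K)}+\|\log\rho^\epsilon\|_{C^k(K)}\le C.
$$

*(ii) With $\eta$ and $v^0$ as in (2),*

$$
\|\rho^\epsilon-\eta\|_{C^k(K)}+\Big\|U^\epsilon-\log\frac\eta\pi\Big\|_{C^k(K)}+\|v^\epsilon-v^0\|_{C^k(K)}\le C\epsilon(1+\mathcal V_\epsilon).
$$

*Moreover, $\mathcal V_\epsilon\le\min\{\mathcal D_{KL}(\rho_0\|\pi),\ \frac d2\log(1/\epsilon)+C\}$.*

The proof occupies Sections 3.1–3.6. No regularity of the minimizer is assumed. We prove the pointwise estimates for smooth approximating games and then pass to the limit.

### 3.1 Approximation by smooth games

Let $\Omega_n=[-n,n]^d$. Call a function on $\Omega_n$ *reflection-smooth* if its extension by successive even reflections across the faces is smooth. The extension is periodic, and its normal derivative vanishes on each face.

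**Lemma 4.** *Let $f_0$ be reflection-smooth, and replace $V$ by any reflection-smooth potential. Then (4)–(5) has a smooth solution on $\Omega_n\times[0,T]$ that is reflection-smooth in $x$.*

*Proof.* We work on the torus, among reflection-invariant functions. Replace $f_0$ by $sf_0$, with $s\in[0,1]$. For $s=0$, the function $U=0$ is a solution. We first bound all solutions in $C^1$, uniformly in $s$. In this proof only, the bounds may depend on $\epsilon$, $n$ and the data.

By the strong maximum principle and Hopf's lemma, a nonconstant solution attains its extrema at $t=0$. Indeed, an extremum at $t=T$ would have $\partial_tU=0$ by (5). The condition at $t=0$ then gives $|U|\le\|f_0\|_\infty$.

For the gradient, let $\Gamma=1+\|\nabla V\|_\infty$ and $\omega(r)=A(1-e^{-\Gamma r})$, with $A$ so large that $\omega(1)>2\|f_0\|_\infty+\operatorname{Lip}f_0$. Take $\psi=\delta(t+\epsilon)$ with $\delta>0$. Suppose that $\Theta$ has a positive maximum on $\{|x-y|\le1\}\times[0,T]$. Then $0<r<1$ and $\nabla U(x,t)=\nabla U(y,t)$ at the maximum. There are three cases.

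- If $t=T$, then (5) gives $\partial_t\Theta=-\delta<0$, which is impossible.
- If $t=0$, then $\partial_tU(x,0)-\partial_tU(y,0)\le\delta$. By (5), $U(x,0)-U(y,0)\le r\operatorname{Lip}f_0+\epsilon\delta$, so $\Theta\le0$.
- If $0<t<T$, then (6) gives $4\Gamma\omega'\le2\Gamma\omega'-\delta$, which is false.

Letting $\delta\to0$ bounds $\nabla U$. Now (5) bounds $\partial_tU$ at $t=0$ and $t=T$. Differentiating (4) in time gives a linear elliptic equation for $\partial_tU$ with no zeroth-order term. The maximum principle therefore bounds $\partial_tU$ everywhere.

We now use the classical theory of smooth quasilinear elliptic equations with nonlinear oblique boundary conditions. For a convergent family of such problems, a $C^1$-bounded sequence of $C^{2,\alpha}$ solutions, on whose range ellipticity and obliqueness are uniform, has a subsequence converging in $C^{2,\alpha}$ to a solution (Lieberman, 1984; see Muñoz, 2022, Theorems 2.2–2.5). Hence the set of solvable $s$ is closed.

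The linearized equation has no zeroth-order term. Its boundary operators are $w-\epsilon\,\partial_tw+\epsilon\nabla U\cdot\nabla w$ at $t=0$ and $\partial_tw-\nabla U\cdot\nabla w$ at $t=T$. Hopf's lemma shows that its kernel is trivial, so it is invertible by the Fredholm alternative (Gilbarg and Trudinger, 2001, Section 6.7). The inverse preserves reflection invariance. The set of solvable $s$ is therefore open as well. Schauder estimates give smoothness up to the boundary. ∎

Consider such a solution when $\pi_n=e^{-V_n}$ and $\rho_0^n=e^{f_0}\pi_n$ are probability densities on $\Omega_n$. Mass is conserved, since there is no flux through the faces. Along any path $\xi$ in $\Omega_n$ of finite energy,

$$
\frac d{ds}\big[e^{-s/\epsilon}U(\xi_s,s)\big]=e^{-s/\epsilon}\Big(\frac12|\dot\xi_s+\nabla U|^2-\frac12|\dot\xi_s|^2-\frac f\epsilon\Big).
$$

Therefore, for $t<t'$,

$$
U(\xi_t,t)\le\int_t^{t'}e^{-(s-t)/\epsilon}\Big(\frac12|\dot\xi_s|^2+\frac{f(\xi_s,s)}\epsilon\Big)ds+e^{-(t'-t)/\epsilon}U(\xi_{t'},t'), \tag{7}
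$$

with equality along the flow of $-\nabla U$. Since $\int e^fd\pi_n=1$, every probability measure $\mu$ on $\Omega_n$ also satisfies

$$
\int f(\cdot,s)\,d\mu\le\mathcal D_{KL}(\mu\|\pi_n). \tag{8}
$$

Together, (7) and (8) show that the solution minimizes the game on $\Omega_n$, with value $\int U(\cdot,0)\,d\rho_0^n$.

**Lemma 5.** *Fix $\epsilon$. There are smooth solutions $(U_n,\rho^n)$ of the games on $\Omega_n$, with probability densities $\pi_n=e^{-V_n}$ and $\rho^n_0$, such that:*

*(a) $V_n-V$ is constant on $\Omega_{n-1}$, $|\nabla V_n|\le C(1+|x|)$, and $V_n\le C(1+|x|^2)$;*

*(b) $\rho^n_t\to\rho^\epsilon_t$ narrowly for every $t$, and $-\rho^n\nabla U_n\to v^\epsilon\rho^\epsilon$ in distributions.*

*Furthermore, for every $t\le T$,*

$$
\int_0^t\!\int|v^\epsilon|^2\,d\rho^\epsilon_s\,ds\le\big(1+e^{-(T-t)/\epsilon}\big)\mathcal V_\epsilon. \tag{9}
$$

*Proof.* Choose a smooth odd function $\chi_n$ with $0\le\chi_n'\le1$ that equals the identity outside a thin layer near $\pm n$ and is locally constant at $\pm n$. Set

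$$
V_n(x)=V(\chi_n(x_1),\dots,\chi_n(x_d))+c_n,
$$

where $c_n$ normalizes $\pi_n$. For sufficiently thin layers, $c_n\to0$ and $\pi_n\to\pi$ in $L^1$. This gives (a).

To choose $\rho^n_0$, represent the minimizer of (1) by a random path $X$ and modify it three times.

1. Condition on the event $\sup_t|X_t|\le R$. Before normalization, the resulting densities $h_t^R$ relative to $\pi$ increase to $h_t=d\rho_t^\epsilon/d\pi$, and $|h_t^R\log h_t^R|\le1+h_t\log_+h_t$. By dominated convergence, the cost tends to $\mathcal V_\epsilon$ as $R\to\infty$.
2. Add an independent, time-independent vector with a smooth density supported in $B_\delta$, where $\delta<1$. This preserves the kinetic energy of the path, does not increase $\int\rho\log\rho$, and changes $\int V\,d\rho$ by $O_R(\delta)$. For $n\ge R+2$, replacing $\pi$ by $\pi_n$ changes the cost by $c_n$.
3. With probability $\delta$, replace the path by a constant path with law $\pi_n$. By convexity, the cost does not increase.

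The resulting initial density is positive and reflection-smooth. A diagonal choice of $R$ and $\delta$ gives $\rho_0^n\to\rho_0$, together with competitors of cost at most $\mathcal V_\epsilon+o(1)$. The solutions from Lemma 4 cost no more than these competitors. Compactness, lower semicontinuity and uniqueness now give (b).

For (9), define

$$
c(t)=\int U_n\,d\rho_t^n,\qquad H(t)=\mathcal D_{KL}(\rho^n_t\|\pi_n),\qquad E(t)=\int|\nabla U_n|^2d\rho^n_t,\qquad G=c-H+\frac\epsilon2E.
$$

The HJB equation gives $c'=G/\epsilon-E$. Its gradient is $\nabla f=-v+\epsilon(\partial_t+v\cdot\nabla)v$, so $H'=-E+\epsilon E'/2$. Hence $G'=G/\epsilon$, and $G(T)=\epsilon E(T)/2\ge0$.

Applying (7) and (8) to constant paths gives $c\le H$, that is, $G\le\epsilon E/2$. Thus $c'\le-E/2$. Since $c(T)=H(T)\ge0$, we obtain $c\ge0$ and $\int_0^TE\le2c(0)$. Consequently,

$$
\int_0^tE=c(0)-c(t)+\frac1\epsilon\int_0^tG\le c(0)+\frac{e^{-(T-t)/\epsilon}}{\epsilon}\int_0^TG\le\big(1+e^{-(T-t)/\epsilon}\big)c(0).
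$$

Since $c(0)\le\mathcal V_\epsilon+o(1)$, lower semicontinuity proves (9). ∎

### 3.2 A Gaussian barrier for the value function

The operator $\mathcal T$ annihilates $-|x|^2/(2t)$. For this reason a Gaussian barrier remains valid through the initial layer $t\sim\epsilon$, where the inertial term is not small.

**Lemma 6.** *For small $\epsilon$ and all sufficiently large $n$, if $|x|\le n-1$ and $2\epsilon\le t\le T-\epsilon$, then*

$$
-C\ell-C\,\frac{1+|x|^2}{t}\le U_n(x,t)\le d\,\ell+C(1+|x|^2).
$$

*The constant does not depend on $n$.*

*Proof.* Write $U=U_n$. If $\xi_s$ is uniform on a ball of radius $r$ contained in $\Omega_n$, then (8) gives

$$
\mathbb Ef(\xi_s,s)\le d\log(1/r)+C(1+\mathbb E|\xi_s|^2). \tag{10}
$$

For the upper bound, average (7), with $t'=T$, over the paths $\xi_s=x+\min\{s-t,\epsilon\}Z$. Then use $U(\cdot,T)=f(\cdot,T)$ and (10).

For the lower bound, we first find one point where $U$ is not too negative. Let $X$ follow the optimal flow. Equality in (7) gives $U(X_0,0)\ge-\int f_-(X_s,s)\,\nu_0(ds)$. Moreover,

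$$
\mathbb Ef_-(X_s,s)=\int f_-e^f\,d\pi_n\le1/e .
$$

Hence $\int U_-(\cdot,0)\,d\rho^n_0\le1/e$. A ball $B_{R_0}$, with $R_0$ depending only on $M_2$, has $\rho_0^n$-mass at least $1/2$ for large $n$. It therefore contains a point $y$ with $U(y,0)\ge-1$.

Given $x\in\Omega_n$, average (7) over the paths

$$
\xi_s=y+\frac s\epsilon(x-y)+\min\{s,\epsilon-s\}Z,\qquad0\le s\le\epsilon .
$$

They remain in the convex hull of $x$ and $B_1(y)$, hence in $\Omega_n$. By (10), there is a constant $A\ge1$ such that

$$
U(x,\epsilon)\ge-A\ell-\frac{A}{2\epsilon}|x-y|^2\qquad\text{on }\Omega_n. \tag{11}
$$

Put $r=|x-y|$, and choose $\kappa>0$, independent of $n$ and $y$, with $|\nabla V_n|\le\kappa(1+r)$. Define

$$
\lambda=8\kappa,\qquad\tau_0=\epsilon/A,\qquad\tau=t-\epsilon+\tau_0,\qquad a=\tau^{-1}+\lambda,
$$

$$
b(x,t)=-\frac a2r^2-d\log\frac\tau{\tau_0}-(\kappa^2+d\lambda+1)\,t-A\ell .
$$

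By (11), $b\le U$ at $t=\epsilon$. Direct computation gives

$$
\mathcal T[b]=\frac d{\tau^2}-r^2\Big(\frac{a''}2+2aa'+a^3\Big)=\frac d{\tau^2}-r^2\Big(\frac\lambda{\tau^2}+\frac{3\lambda^2}\tau+\lambda^3\Big)\ge-2\lambda a^2r^2 .
$$

If $\epsilon\lambda\le1/16$, it follows that

$$
\mathcal Q_\epsilon[b]\ge\Big(\frac12-2\epsilon\lambda-\frac\kappa a\Big)a^2r^2-\kappa ar+\kappa^2+1\ge\Big(\frac{ar}2-\kappa\Big)^2+1>0 .
$$

Suppose that $b-U$ has a positive maximum on $\Omega_n\times[\epsilon,T]$. It cannot lie on a face of the cube, where the outward derivative of $U$ vanishes and that of $b$ is negative. Thus $\nabla b=\nabla U$ at the maximum. It cannot lie at $t=T$, because there

$$
\partial_tb<\frac{r^2}{2\tau^2}\le\frac12|\nabla b|^2=\partial_tU .
$$

At an interior maximum, all first derivatives agree, and ellipticity gives $\mathcal Q_\epsilon[b]\le\mathcal Q_\epsilon[U]=0$. This is a contradiction. Hence $U\ge b$, which proves the lower bound because $t/2\le\tau\le T$ for $t\ge2\epsilon$. ∎

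### 3.3 A gradient bound

**Lemma 7.** *Let $U$ be a $C^2$ solution of (4) on an open set $\mathcal O$, with $|U|\le M$, $M\ge1$, and $|\nabla V|\le\Gamma$. For every compact $K\subset\mathcal O$ there are $c,C>0$, depending only on $d,\Gamma,K,\mathcal O$, such that*

$$
\epsilon M^2\le c\quad\Longrightarrow\quad\sup_K|\nabla U|\le CM^2 .
$$

*Proof.* Choose $R\le1$ so that the closed $3R$-neighborhood of $K$ lies in $\mathcal O$. Let $r_0=c_0/M$, with $c_0\le R$ to be fixed below. For $(x_0,t_0)$ within distance $R$ of $K$, set

$$
\psi(x,t)=\frac{2M}{R^2}\big(|x-x_0|^2+|t-t_0|^2\big).
$$

We maximize $\Theta$ over $|x-x_0|^2+|t-t_0|^2\le R^2$ and $|x-y|\le r_0$. We use concave moduli with $\omega(0)=0$, $\omega(r_0)\ge2M$ and $\omega'\ge M$. A positive maximum is then interior and has $r>0$. Since $B$, $|q|$ and $|\partial_t\psi|$ are at most $CM$, Lemma 2 gives

$$
-\frac{\omega''}{\omega'}\le\frac{\epsilon|q|^2}{r}+C\epsilon M\omega'+CM. \tag{12}
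$$

First take $\omega(r)=2M\sqrt{r/r_0}$. Then $-\omega''/\omega'=1/(2r)$ and $\omega'\le M/r$. Multiplying (12) by $r$ gives $1/2\le C(\epsilon M^2+c_0)$. This is false when $c$ and $c_0$ are small. Hence $\Theta\le0$, and evaluating at $(x_0,t_0)$ yields

$$
U(x_0,t_0)-U(y,t_0)\le2M\sqrt{|x_0-y|/r_0}\qquad\text{for }|x_0-y|\le r_0. \tag{13}
$$

Now let $(x_0,t_0)\in K$, and take $\omega(r)=4M(s-s^{3/2}/3)$ with $s=r/r_0$. Then

$$
\frac{2M}{r_0}\le\omega'\le\frac{4M}{r_0},\qquad-\frac{\omega''}{\omega'}\ge\frac1{4r_0\sqrt s}.
$$

At a positive maximum, $\psi\le U(x,t)-U(y,t)$. Estimate (13) applies at $(x,t)$, so $|q|^2\le CM\psi\le CM^2\sqrt s$. Multiplying (12) by $r_0\sqrt s$ gives $1/4\le C(\epsilon M^2+c_0)$, which is again false for small $c$ and $c_0$. Therefore $\Theta\le0$, and $|\nabla U(x_0,t_0)|\le\omega'(0)=4M^2/c_0$. ∎

By Lemma 6 we may take $M=C\ell$. Since $\epsilon\ell^2\to0$, on every compact subset of $\mathbb R^d\times(0,T)$ we have

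$$
|U_n|\le C\ell,\qquad|\nabla U_n|\le C\ell^2 \tag{14}
$$

for small $\epsilon$ and large $n$.

### 3.4 Higher derivatives

**Lemma 8.** *For every compact $K\subset\mathbb R^d\times(0,T)$ and every $k$, there are $C,N,\epsilon_0$ such that $\|U_n\|_{C^k(K)}\le C\ell^N$ for $\epsilon\le\epsilon_0$ and all sufficiently large $n$.*

*Proof.* Write $U=U_n$, and define

$$
[w]=|\partial_tw|+|\nabla^2w|+\sqrt\epsilon\,|\nabla\partial_tw|+\epsilon|\partial_t^2w| .
$$

*A constant-coefficient estimate.* The operator $\mathcal P_0=\partial_t-\epsilon\,\partial_t^2-\Delta$ has symbol $\sigma=i\tau+\epsilon\tau^2+|\xi|^2$, and

$$
\sqrt2\,|\sigma|\ge|\tau|+\epsilon\tau^2+|\xi|^2 .
$$

The quotients of $\tau$, $\xi_i\xi_j$, $\sqrt\epsilon\,\tau\xi_j$ and $\epsilon\tau^2$ by $\sigma$ are thus bounded uniformly in $\epsilon$. They remain so under repeated application of $\tau\partial_\tau$ and $\xi_j\partial_{\xi_j}$, since these operators multiply each monomial by a constant.

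The Marcinkiewicz theorem states that a symbol $\mathsf m(z)$ is an $L^p$ multiplier for $1<p<\infty$, with norm at most $C_{p,d}\max_{\beta\in\{0,1\}^{d+1}}\|z^\beta\partial^\beta\mathsf m\|_\infty$ (Stein, 1970, Chapter IV, Section 6). Hence

$$
\|[w]\|_{L^p}\le C_p\|\mathcal P_0w\|_{L^p},\qquad w\in C_c^\infty, \tag{15}
$$

with $C_p$ independent of $\epsilon$.

*Perturbation and localization.* Set

$$
\mathcal Pw=\mathcal P_0w+2\epsilon\nabla U\cdot\nabla\partial_tw-\epsilon\nabla^2w(\nabla U,\nabla U).
$$

By (14), $\sqrt\epsilon\,|\nabla U|\to0$ on compact sets, so $|\mathcal Pw-\mathcal P_0w|\le o(1)[w]$ there. For small $\epsilon$, (15) therefore holds for $\mathcal P$, with constant $2C_p$, on functions supported in a fixed compact set.

Let $Q_r\subset Q_{r+h}$ be concentric space-time cubes with radii in a fixed interval $[R,2R]$, and let $\zeta$ be a cutoff between them. Then

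$$
|\mathcal P(\zeta w)|\le|\mathcal Pw|+Ch^{-1}\big(|\nabla w|+\sqrt\epsilon\,|\partial_tw|\big)+Ch^{-2}|w| .
$$

One-dimensional interpolation in each variable gives, for $0<\delta\le1$ and norms in $L^p(Q_{r+h})$,

$$
\|\nabla w\|+\sqrt\epsilon\,\|\partial_tw\|\le\delta\|[w]\|+C\delta^{-1}\|w\| .
$$

Take $\delta$ to be a small multiple of $h$, and write $F(r)=\|[w]\|_{L^p(Q_r)}$. We obtain

$$
F(r)\le\tfrac18F(r+h)+Ch^{-2}\big(\|\mathcal Pw\|_{L^p(Q_{2R})}+\|w\|_{L^p(Q_{2R})}\big).
$$

Iteration with $h=2^{-j}R$ yields, for smooth $w$,

$$
\|[w]\|_{L^p(Q_R)}\le C\big(\|\mathcal Pw\|_{L^p(Q_{2R})}+\|w\|_{L^p(Q_{2R})}\big). \tag{16}
$$

*Induction.* Call a family of functions *tame* if, for every compact set and every $p<\infty$, its $L^p$ norm there is at most $C\ell^N$ for some $C$ and $N$, all small $\epsilon$, and large $n$. Sums and products of tame families are tame. We show that $\partial^\beta U$, $\nabla\partial^\beta U$ and $[\partial^\beta U]$ are tame for every space-time multi-index $\beta$.

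Equation (4) reads $\mathcal PU=|\nabla U|^2-\nabla V\cdot\nabla U$. The case $\beta=0$ thus follows from (14) and (16).

We induct on $|\beta|$, treating the pure time derivative last at each order. The function $\partial^\beta U$ is tame by the previous order. By Leibniz's rule, $\mathcal P\partial^\beta U$ is a polynomial, with locally bounded coefficients, in

$$
\nabla\partial^\gamma U\quad(\gamma\le\beta),\qquad\epsilon\nabla\partial_t\partial^\gamma U,\quad\epsilon\nabla^2\partial^\gamma U\quad(\gamma<\beta).
$$

Only $\nabla\partial^\beta U$ needs comment. If $\beta$ contains a spatial derivative, its entries are spatial second derivatives of a derivative of lower order. If $\partial^\beta=\partial_t^j$, its entries are controlled by $[\partial_i\partial_t^{j-1}U]$, which has already been treated. Hence $\mathcal P\partial^\beta U$ is tame, and (16) closes the induction. Sobolev embedding proves the lemma. ∎

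### 3.5 A weak error identity

We now return to the minimizer on $\mathbb R^d$, and abbreviate it by $(v,\rho)$.

**Lemma 9.** *Let $\theta$ be Lipschitz on $[0,T]$ with $\theta(0)=0$. Let $\varphi$ be smooth, with $\nabla\varphi$ and $\nabla^2\varphi$ bounded and $\nabla\partial_t\varphi$ of at most linear growth. Then*

$$
\iint\Big[(\theta+\epsilon\theta')\,v\cdot\nabla\varphi+\epsilon\theta\big(v\cdot\nabla\partial_t\varphi+\nabla^2\varphi(v,v)\big)-\theta\mathcal L\varphi\Big]d\rho_t\,dt=\epsilon\,\theta(T)\int\mathcal L\varphi\,d\rho_T. \tag{17}
$$

*For $g\in C_c^\infty(\mathbb R^d\times(0,T))$ and $\varphi(\cdot,t)=\int_t^TP_{s-t}g(\cdot,s)\,ds$,*

$$
\iint g\,(\rho-\eta)=-\iint\Big[\epsilon(1-e^{-t/\epsilon})\big(v\cdot\nabla\partial_t\varphi+\nabla^2\varphi(v,v)\big)+e^{-t/\epsilon}\mathcal L\varphi\Big]d\rho_t\,dt. \tag{18}
$$

*In particular,*

$$
\Big|\iint g\,(\rho-\eta)\Big|\le C\epsilon(1+\mathcal V_\epsilon)\|g\|_{C^3}. \tag{19}
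$$

*Proof.* By (9), the kinetic energy is at most $2\mathcal V_\epsilon$, so $\sup_t\int|x|^2d\rho_t\le C(1+\mathcal V_\epsilon)$.

Perturb the optimal random path to $X_t+s\,\xi(X_t,t)$, where $\xi=e^{t/\epsilon}\theta\nabla\varphi$. The initial law is unchanged. For small $s$, the map $\mathrm{id}+s\xi(\cdot,t)$ is a diffeomorphism, and the divergence at time $t$ changes by

$$
\int\big[V(x+s\xi)-V(x)-\log\det(I+s\nabla\xi)\big]d\rho_t=-s\,e^{t/\epsilon}\theta\int\mathcal L\varphi\,d\rho_t+O(s^2).
$$

The velocity of the path changes by $s(\partial_t\xi+\nabla\xi\,v)$, which is square integrable. Setting the first variation of the cost to zero and multiplying by $\epsilon$ gives (17).

The function $\varphi$ in the second statement vanishes near $t=T$ and solves $\partial_t\varphi+\mathcal L\varphi=-g$. The bounds on $P_t$ give

$$
|\nabla\varphi|+|\nabla^2\varphi|\le C\|g\|_{C^3},\qquad|\mathcal L\varphi|+|\nabla\partial_t\varphi|\le C\|g\|_{C^3}(1+|x|).
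$$

We have $\iint g\,\eta=\int\varphi(\cdot,0)\,d\rho_0$. Testing the continuity equation with $\varphi$ therefore gives

$$
\iint g\,(\rho-\eta)=\iint(v\cdot\nabla\varphi-\mathcal L\varphi)\,d\rho_t\,dt .
$$

Apply (17) with $\theta=1-e^{-t/\epsilon}$, for which $\theta+\epsilon\theta'=1$. This proves (18). The energy and moment bounds then give (19). ∎

### 3.6 Proof of Theorem 3

Below, an estimate holds *locally* if it holds in $C^k(K)$ for every $K$ and $k$, once $\epsilon$ is small depending on $K$ and $k$.

For each small $\epsilon$, a diagonal subsequence of $U_n$ converges, with derivatives, on the compact sets where Lemma 8 applies. Call the limit $U^\epsilon$. It solves (4) and is smooth by elliptic regularity. Lemma 5 identifies

$$
v^\epsilon=-\nabla U^\epsilon,\qquad\rho^\epsilon=e^{f^\epsilon}\pi,\qquad U^\epsilon-f^\epsilon=\epsilon\Big(\partial_tU^\epsilon-\frac12|\nabla U^\epsilon|^2\Big). \tag{20}
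$$

By Lemma 8, $U^\epsilon-f^\epsilon=O(\sqrt\epsilon)$ locally. By Lemma 6, $\rho^\epsilon\le C\epsilon^{-d}$ on compact sets. Differentiating $e^{f^\epsilon}$ costs only powers of $\ell$. Hence $\rho^\epsilon=O(\epsilon^{-d-1})$ locally, with an exponent that does not depend on the number of derivatives.

We use the interior estimate for the hypoelliptic operator $\mathcal Hw=\partial_tw-\Delta w-\nabla\cdot(w\nabla V)$. For every $K,k,s$ there are a compact set $K'$, an integer $k'$ and a cutoff $\chi\in C_c^\infty(\mathbb R^d\times(0,T))$ such that

$$
\|w\|_{C^k(K)}\le C\big(\|\mathcal Hw\|_{C^{k'}(K')}+\|\chi w\|_{H^{-s}}\big). \tag{21}
$$

This follows from hypoellipticity (Hörmander, 1967) and the closed graph theorem. Fix $s=d+5$, so that $H^s(\mathbb R^{d+1})\subset C_b^3$.

Since $\eta$ has unit mass at each time, (21) bounds its derivatives on compact sets. Positivity of the transition density and $\rho_0(B_{R_0})\ge1/2$ bound $\eta$ from below there. Both bounds depend on $\rho_0$ only through $M_2$.

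Let $w=\rho^\epsilon-\eta$. For every fixed cutoff $\chi$ and every $j$, estimate (19) and the preceding bounds give

$$
\|\chi w\|_{H^{-s}}\le C\epsilon(1+\mathcal V_\epsilon)\le C\epsilon\ell,\qquad\|\chi w\|_{H^j}\le C_j\,\epsilon^{-d-1}.
$$

For fixed $i<j$, interpolation gives

$$
\|\chi w\|_{H^i}\le\|\chi w\|_{H^{-s}}^{1-\vartheta}\|\chi w\|_{H^j}^{\vartheta},\qquad\vartheta=\frac{i+s}{j+s}.
$$

Taking $j$ large shows that $w=O(\sqrt\epsilon)$ locally. It follows that $\log\rho^\epsilon$ and $f^\epsilon$ are locally bounded, and hence so is $U^\epsilon$. This proves (i).

Inserting (i) into (20) now gives $U^\epsilon-f^\epsilon=O(\epsilon)$ locally. The continuity equation yields

$$
\mathcal Hw=\nabla\cdot\big(\rho^\epsilon\nabla(U^\epsilon-f^\epsilon)\big)=O(\epsilon)\quad\text{locally}.
$$

By (21), $w=O(\epsilon(1+\mathcal V_\epsilon))$ locally. The same bound follows for $f^\epsilon-\log(\eta/\pi)$, then for $U^\epsilon-\log(\eta/\pi)$ and its gradient. Together with Lemma 1, this proves (ii). ∎

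### 3.7 Applications to generative modeling

The uniform bounds turn the formal relaxation expansion of Zhang and Katsoulakis (2023, Section 5.2) into an asymptotic expansion with controlled remainder.

**Corollary 10 (Chapman–Enskog expansion).** *Assume (A), and write $f=\log(\rho^\epsilon/\pi)$. There are polynomials $S_j[f]$ in the spatial derivatives of $f$ and $V$ such that, for every $J\ge1$,*

$$
U^\epsilon=f+\sum_{j=1}^{J-1}\epsilon^jS_j[f]+O(\epsilon^J)
$$

*in every $C^k$ norm on compact subsets of $\mathbb R^d\times(0,T)$, as $\epsilon\to0$. The first coefficient is*

$$
S_1[f]=\mathcal Lf+\frac12|\nabla f|^2=-\frac12\,\frac{\delta}{\delta\rho}\int\Big|\nabla\log\frac\rho\pi\Big|^2d\rho\,\bigg|_{\rho=\rho^\epsilon}.
$$

*Proof.* The case $J=1$ was proved above. Suppose the expansion holds to order $J$. Substitute it into the right side of the last identity in (20). Eliminate time derivatives using the continuity equation $\partial_tf=\mathcal LU^\epsilon+\nabla f\cdot\nabla U^\epsilon$, substituting the expansion once more. The factor $\epsilon$ in (20) gives the expansion to order $J+1$.

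The first step has $\partial_tU^\epsilon=\mathcal Lf+|\nabla f|^2+O(\epsilon)$, which gives $S_1$. Integration by parts shows that the first variation of the relative Fisher information is $-2\mathcal Lf-|\nabla f|^2$. ∎

**Corollary 11 (Recovery of the score).** *Let $\pi$ be the standard Gaussian and let $\rho_0$ have finite second moment. Then $\eta$ is the Ornstein–Uhlenbeck noising of $\rho_0$. For every compact $K\subset\mathbb R^d\times(0,T)$, every $k$, and all small $\epsilon$,*

$$
\big\|(-x-v^\epsilon)-\nabla\log\eta\big\|_{C^k(K)}\le C\epsilon\log(1/\epsilon).
$$

*For empirical measures with bounded second moments, the constants do not depend on the number or separation of the samples.*

*Proof.* Here $v^0=-x-\nabla\log\eta$. Apply Theorem 3. ∎

**Remark (The first-order rate is sharp).** Take $\pi=\mathcal N(0,I)$ and $\rho_0=\mathcal N(\mu_0,I)$ with $\mu_0\neq0$. A curve with mean $\mu$ has divergence at least $|\mu|^2/2$ and kinetic energy at least $|\dot\mu|^2$, with equality for translating Gaussians. The minimizer is therefore a translating Gaussian, with $\epsilon\ddot\mu=\dot\mu+\mu$ and $\dot\mu(T)=-\mu(T)$. For $0<t<T$, this gives

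$$
v^\epsilon-v^0=\epsilon(1-t)e^{-t}\mu_0+O(\epsilon^2).
$$

## 4 The exact relaxation error for data on a manifold

Identity (18) attributes the leading error to the tensor $v\otimes v$. For data on a submanifold, almost all kinetic energy is spent at small times, moving mass in normal directions. This determines the logarithmic term.

**Theorem 12.** *Assume (A). Let $\Sigma\subset\mathbb R^d$ be a compact smooth embedded submanifold without boundary, of codimension $m\in\{1,\dots,d\}$. Let $\rho_0$ have a bounded density with respect to the volume measure of $\Sigma$; the case $m=d$ means that $\Sigma$ is finite. Let $\mathbf N(y)$ be the orthogonal projection onto the normal space at $y\in\Sigma$, and define $\Psi$ by*

$$
\int\phi(x)\Psi(x,t)\,dx=\int_\Sigma\mathbf N:\nabla^2P_t\phi\;d\rho_0,\qquad\phi\in C_c^\infty(\mathbb R^d).
$$

*Then $\Psi$ is smooth on $\mathbb R^d\times(0,T)$. As $\epsilon\to0$, in every $C^k$ norm on compact subsets,*

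$$
\frac{\rho^\epsilon-\eta}{\epsilon\log(1/\epsilon)}\longrightarrow-\frac12\Psi,\qquad\frac{v^\epsilon-v^0}{\epsilon\log(1/\epsilon)}\longrightarrow\frac12\nabla\frac\Psi\eta .
$$

*For all sufficiently small $t>0$, neither limit vanishes identically in $x$.*

*Proof.* Constants may now depend on $\Sigma$, $\rho_0$ and the test functions. Fix $g$ and $\varphi$ as in (18), and choose $t_1<T$ so that $\varphi=0$ for $t\ge t_1$. The data satisfy $\rho_0(B_r(x))\le Cr^{d-m}$. Lemma 1 and (9) therefore give

$$
\int_0^{t_1}\!\int|v|^2d\rho_t\,dt\le\frac m2\,\ell+C. \tag{22}
$$

*A short-time expansion.* Let $\phi\in C_c^\infty(\mathbb R^d)$. Apply (17) to $\phi$, with $\theta$ determined by $\theta+\epsilon\theta'=\mathbf 1_{[0,t]}$ and $\theta(0)=0$. Then $0\le\theta\le1$ and $\|\theta-\mathbf 1_{[0,t]}\|_{L^1}\le2\epsilon$. Hence, uniformly in $t$,

$$
\int\phi\,d(\rho_t-\rho_0)=\int_0^t\!\int\mathcal L\phi\,d\rho_s\,ds+O(\epsilon\ell).
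$$

Using the same formula for $\mathcal L\phi$ gives

$$
\int\phi\,d\rho_t=\int\phi\,d\rho_0+t\int\mathcal L\phi\,d\rho_0+O(t^2+\epsilon\ell). \tag{23}
$$

*Comparison with normal motion.* Choose $D\in C_c^\infty(\mathbb R^d)$ equal to $\frac12\operatorname{dist}(\cdot,\Sigma)^2$ near $\Sigma$. On $\Sigma$, we have $D=0$, $\nabla D=0$ and $\nabla^2D=\mathbf N$. Define

$$
u(x,t)=\frac{\nabla D(x)}{2t}\,\mathbf 1_{[\epsilon\ell,\,t_1]}(t).
$$

Let $\mathbf A(x)$ be a smooth symmetric matrix field. The function $\phi=\mathbf A(\nabla D,\nabla D)$ and its gradient vanish on $\Sigma$, and $\mathcal L\phi=2\mathbf A:\mathbf N$ there. Dividing (23) by $4t^2$ and integrating gives

$$
\iint\mathbf A(u,u)\,d\rho_t\,dt=\frac\ell2\int\mathbf A:\mathbf N\,d\rho_0+O(\log\ell). \tag{24}
$$

For $\mathbf A=I$, the main term is $m\ell/2$, and (23) also shows that $\|u(\cdot,t)\|^2_{L^2(\rho_t)}\le C/t$.

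Next, $y(t)=\int D\,d\rho_t$ equals $mt+O(t^2+\epsilon\ell)$ by (23), and $y'=\int v\cdot\nabla D\,d\rho_t$. Integration by parts gives

$$
\iint v\cdot u\,d\rho_t\,dt=\int_{\epsilon\ell}^{t_1}\frac{y'(t)}{2t}\,dt=\int_{\epsilon\ell}^{t_1}\frac{y(t)}{2t^2}\,dt+O(1)=\frac m2\,\ell+O(\log\ell).
$$

When we expand the square and use (22) and (24), the terms of order $\ell$ cancel:

$$
\int_0^{t_1}\!\int|v-u|^2\,d\rho_t\,dt\le C\log\ell. \tag{25}
$$

*Passing to the limit.* For $t\le t_1$, Minkowski's inequality along the optimal paths gives

$$
\Big(\int|x|^2d\rho_t\Big)^{1/2}\le C+\int_0^{t_1}\big(\|u\|_{L^2(\rho_s)}+\|v-u\|_{L^2(\rho_s)}\big)ds\le C\sqrt{\log\ell}.
$$

Thus the terms of (18) containing $\nabla\partial_t\varphi$ and $\mathcal L\varphi$ contribute $O(\epsilon\sqrt{\ell\log\ell})$.

In the remaining term, (25) allows us to replace $v$ by $u$ with an error of the same order. On the support of $u$, we have $e^{-t/\epsilon}\le\epsilon$ and $\nabla^2\varphi(\cdot,t)=\nabla^2\varphi(\cdot,0)+O(t)$. Applying (24) with $\mathbf A=\nabla^2\varphi(\cdot,0)$ gives

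$$
\iint g\,(\rho-\eta)=-\frac{\epsilon\ell}2\int\mathbf N:\nabla^2\varphi(\cdot,0)\,d\rho_0+o(\epsilon\ell)=-\frac{\epsilon\ell}2\iint g\,\Psi+o(\epsilon\ell).
$$

This proves convergence in distributions. By Theorem 3, $(\rho^\epsilon-\eta)/(\epsilon\ell)$ is locally bounded in every $C^k$ norm. Hence $\Psi$ is smooth and the convergence holds in these norms. The formula for the velocity follows from $v^\epsilon=-\nabla\log(\rho^\epsilon/\pi)+O(\epsilon)$.

*The limits are nonzero.* Let $\chi\in C_c^\infty(\mathbb R^d)$ equal one near $\Sigma$. As $t\to0$,

$$
\int D\,\Psi\to m,\qquad\int D\,\eta\to0,\qquad\int\chi\,\Psi\to0,\qquad\int\chi\,\eta\to1.
$$

So $\Psi(\cdot,t)$ is not a constant multiple of $\eta(\cdot,t)$ for any sufficiently small $t$. ∎

**Remark (Relaxation narrows the kernels).** Let $\pi$ be the standard Gaussian and let $\rho_0$ be an empirical measure. Then $\eta$ is a Gaussian mixture with component variance $1-e^{-2t}$, and $\Psi=e^{-2t}\Delta\eta$. On compact sets, and up to $o(\epsilon\ell)$, the game produces the same mixture with variance

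$$
1-e^{-2t}-e^{-2t}\epsilon\log(1/\epsilon).
$$

At leading order, the relaxed flow therefore concentrates more tightly around the contracted training samples than the diffusion does.

## 5 Discussion and outlook

For the game (1), the relative-entropy interaction performs the regularization that noise performs in a diffusion model. It supplies the Laplacian in (4), and the resulting interior estimates survive the singular limit from any initial law with finite second moment. The difference between the two models is at most of order $\epsilon(1+\mathcal V_\epsilon)$, where $\mathcal V_\epsilon$ controls the kinetic energy the agents spend to spread the data.

The results concern exact minimizers, small $\epsilon$, and compact subsets of the open time interval. They leave several questions.

- **Global and dimensional estimates.** Our constants depend on the dimension and on the compact set. A sharp bound in the score-matching norm would require control of the tails.
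- **Other divergences.** For relative entropy, the Laplacian in (4) has a constant coefficient. For other $f$-divergences that coefficient depends on the density, so both the barrier and the two-point estimate would have to change.
- **Learned velocities.** The linear estimate (16) is uniform in $\epsilon$. It suggests studying whether a small residual in (4) certifies the accuracy of a trained value function, uniformly in the relaxation parameter.
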